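# Randomized Set Classifiers Need Θ(log² d) Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Set Classifiers (RSetCs), introduced by Cotta, Yehuda, Schuster and Maddison, label a set by a majority vote of random linear classifiers. Their main attraction is a parameter count that is said not to depend on the set size $d$. We determine the true dependence. To solve all the tasks that some RSetC, however large, solves with constantly many votes, $\Theta(\log^2 d)$ parameters are necessary and sufficient. Learning these tasks takes $\Theta(\log d)$ examples. The upper bounds follow from a quantization theorem that needs no moment assumptions: any distribution can be replaced by one with $O(\log d)$ atoms while nearly preserving the law of every weighted sum of $d$ independent copies. The lower bound applies to all standard architectures, at any depth and with arbitrary real weights. It rises to $\Omega(\log^4 d)$ for graphs. Finally, we show that Deep Sets needs latent dimension $\Omega(d)$ on the same class of set tasks.

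## 1 Introduction

Invariant models tend to grow with their inputs. For example, Deep Sets [23] is universal on sets of $d$ numbers only if its latent dimension is at least $d$ [20]. Cotta et al. [2] proposed to avoid this growth with randomness. In their RSetC, a network turns noise into one weight per item, the resulting linear classifier casts a vote, and a majority of votes gives the label.

They state that the size of this network depends only on moments of the distributions it generates, and hence not on $d$ [2, §3.1]. Their argument invokes a theorem on generating a distribution to a prescribed accuracy [22]. It does not address what accuracy a sum of $d$ weighted items requires. For scalar items, controlling the error one item at a time takes order $d$ distinct weight values, which would erase the advantage over Deep Sets.

We show that the network must grow with $d$, but only slowly. For fixed item dimension and a fixed number of votes, we prove the following.

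i) **Upper bounds.** Every RSetC is uniformly close to one that throws the items into $O(\log d)$ random buckets and reads only the bucket sums (Theorem 1). Hence $O(\log^2 d)$ parameters and $O(\log d)$ examples suffice (Theorem 2).

ii) **Matching lower bounds.** Both rates are optimal, even among other architectures and learners. For graphs, $\Omega(\log^4 d)$ parameters and $\Omega(\log^2 d)$ examples are necessary (Theorem 3).

iii) **A separation from Deep Sets.** One task is solved by an RSetC with $O(1)$ parameters and $O(1)$ votes, but forces latent dimension $\Omega(d)$ on Deep Sets (Proposition 4).

### 1.1 Related Work

**Randomized linear classifiers.** These models first appeared among the coin-flipping networks of Sieradzki et al. [16], and their invariant versions are due to [2]. We know of no earlier parameter bound, upper or lower, that tracks both the set size and the number of votes.

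**Invariant learning and input size.** Lower bounds on the latent dimension of Deep Sets [17, 20] concern universal approximation. They do not show that a randomized classifier solves the hard functions with few votes. Size-independent learning rates have been derived from the stabilization of invariant polynomials of fixed degree [18]. Our tasks carry no smoothness or degree bound.

**Sums of independent variables.** Discretizations that preserve halfspace probabilities are known under moment conditions [9]. Splitting each summand into a bounded part and a rare part goes back to Kolmogorov [12]. We combine that idea with maximal-determinant bases [1], in the spirit of outlier removal [6]. The resulting buckets resemble the geometric subsampling of streaming algorithms [10].

**Lower-bound techniques.** Doeblin's universal laws [4] show that sums from one distribution can behave in unrelated ways at different sample sizes. Our hard tasks exploit the same effect. Borsuk–Ulam bounds on parameter counts are due to DeVore, Howard and Micchelli [3], who assume that the parameters depend continuously on the target. We derive the continuity we need from o-minimality [5].

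## 2 Randomized Classifiers with a Vote Budget

A *set task* is a permutation-invariant labeling $y:\mathcal X\to\{-1,1\}$ of a permutation-invariant domain $\mathcal X\subseteq(\mathbb R^k)^d$. A *graph task* is an isomorphism-invariant labeling of a family of weighted undirected graphs on $d$ vertices.

A randomized classifier *solves a task with bias $\varepsilon$* if, on every input in the domain, a single vote is correct with probability at least $1/2+\varepsilon$. By Hoeffding's inequality, a majority of $m$ votes then errs with probability at most $e^{-2\varepsilon^2m}$. Constant bias thus corresponds to constantly many votes. We set $\operatorname{sgn}0=1$ and assume $d\ge2$.

**Definition 1 (RSetCs and RGraphCs [2]).** An RSetC votes
$$\operatorname{sgn}\Big(\sum_{i=1}^d\langle a_i,x_i\rangle-b\Big),\qquad a_i=f(u,u_i),\quad b=g(u,u_b).$$
A Randomized Graph Classifier (RGraphC) votes $\operatorname{sgn}(\sum_{i,j}a_{ij}x_{ij}-b)$, with $a_{ij}=f(u,u_i,u_j,u_{ij})$. The noise variables are independent scalars with a fixed absolutely continuous law.

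Let $\mathcal S(d,k,\varepsilon)$ be the class of set tasks solved with bias $\varepsilon$ by an RSetC with **arbitrary measurable** $f$ and $g$. Define $\mathcal G(d,\varepsilon)$ in the same way for RGraphCs.

Our lower bounds hold against a much wider class of models.

**Definition 2 (Tame models).** A tame model with $p$ parameters votes $F(\theta,x,u)\in\{-1,1\}$. Here $\theta\in\mathbb R^p$, the noise $u$ is a random vector with any fixed law, and $F$ is definable in an o-minimal expansion of the real exponential field.

By Wilkie's theorem [21], every finite computation built from arithmetic, comparisons, exponentials and logarithms is tame. This covers ReLU and sigmoid networks, Deep Sets, GNNs and transformers, with or without noise. See [14] for more on definable networks.

## 3 The Cost of Input Size

### 3.1 Upper bounds for set data

Write $d_K(S,S')=\sup_b|P(S\ge b)-P(S'\ge b)|$ for the Kolmogorov distance. All proofs are in Appendix A.

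**Theorem 1 (Quantization of weighted sums).** For every $d,k$ and $\eta\in(0,1)$ there are
$$D=O(k^7\eta^{-6}\log d)$$
and a probability vector $\pi$ on $[D]$ with the following property. For every law $\mu$ on $\mathbb R^k$ there are $v_1,\dots,v_D\in\mathbb R^k$ such that
$$d_K\Big(\sum_{i=1}^d\langle a_i,x_i\rangle,\ \sum_{i=1}^d\langle v_{J_i},x_i\rangle\Big)\le\eta\qquad\text{for all }x\in(\mathbb R^k)^d,$$
where the $a_i$ are i.i.d. from $\mu$ and the $J_i$ are i.i.d. from $\pi$.

The second sum is a linear function of the bucket sums $\sum_{i:J_i=j}x_i$. Since $\pi$ does not depend on $\mu$, one random pooling serves all RSetCs. After pooling, we have an ordinary randomized linear classifier in dimension $kD$.

**Theorem 2 (Sufficient resources).**

(a) A single RSetC architecture, with two hidden ReLU layers and $\mathrm{poly}(k/\varepsilon)\log^2d$ parameters, solves every task in $\mathcal S(d,k,\varepsilon)$ with bias $\varepsilon/2$.

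(b) There is a learner that, for every task in $\mathcal S(d,k,\varepsilon)$ and every distribution on its domain, reaches error $\alpha$ with probability $0.9$ from $\mathrm{poly}(k/\varepsilon)\,\alpha^{-2}\log d$ examples.

Without invariance, even a single halfspace takes $\Omega(dk)$ examples to learn.

### 3.2 Lower bounds for set and graph data

The network in Theorem 2 stores a table with $O(\log d)$ rows, selected by the shared noise, and $O(\log d)$ columns, selected by the item noise. A table of this size is unavoidable.

**Theorem 3 (Necessary resources).** For every $\varepsilon\in(0,1/2)$ there is $c>0$ such that the following holds for all large $d$ and every $\varepsilon'>0$.

(a) A tame model that solves every task in $\mathcal S(d,1,\varepsilon)$ with bias $\varepsilon'$ has at least $c\log^2d$ parameters. For $\mathcal G(d,\varepsilon)$, it has at least $c\log^4d$.

(b) A learner that reaches error $0.1$ with probability $0.9$, for every task in $\mathcal S(d,1,\varepsilon)$ and every distribution on its domain, needs $c\log d$ examples. For $\mathcal G(d,\varepsilon)$, it needs $c\log^2d$.

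The bounds extend to every $k$ by padding with zeros. They also show that the factor $\log d$ in Theorem 1 is optimal for small fixed $\eta$.

**What remains of size independence?** Take $\varepsilon=0.49$, so that one vote of some RSetC is 99% accurate on each hard task. Any number of votes can be folded into a tame model. Thus no parameter count independent of $d$ suffices once the number of votes is bounded by any function of $d$.

Choosing the RSetC architecture per task does not help. There are finitely many ReLU architectures with $p$ weights, and one more parameter can select among them. Bounded moments do not help either. The classifiers behind our hard tasks have $b=0$, so their weights can be rescaled into $[0,1]$.

### 3.3 Comparison with Deep Sets

The advantage that [2] sought over Deep Sets does hold.

**Proposition 4 (Separation with constantly many votes).** For every $d\ge1000$ there is a set task on a compact subset of $[-1,1]^d$ with two properties.

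- A ReLU RSetC with $O(1)$ parameters solves it with bias $1/20$.
- No classifier $\rho(\sum_i\phi(x_i))$ with continuous $\phi:[-1,1]\to\mathbb R^N$ and $N\le d/1000$ solves it, whatever the function $\rho$.

## 4 Conclusions

At constant bias and item dimension, RSetCs cost $\Theta(\log^2d)$ parameters and $\Theta(\log d)$ examples, and no tame model does better on their tasks. For graphs we have proved only lower bounds, and whether $O(\log^4d)$ parameters suffice is open. We have not optimized the dependence on $k$ and $\varepsilon$. Theorem 3(a) and Proposition 4 use inputs of very high precision, so the rates for bounded-precision data may differ.

## References

[1] B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback. STOC 2004.

[2] L. Cotta, G. Yehuda, A. Schuster, C. J. Maddison. Probabilistic invariant learning with randomized linear classifiers. NeurIPS 2023.

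[3] R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. Manuscripta Math., 1989.

[4] W. Doeblin. Sur l'ensemble de puissances d'une loi de probabilité. Studia Math., 1940.

[5] L. van den Dries. *Tame Topology and O-minimal Structures*. 1998.

[6] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.

[7] C.-G. Esseen. On the concentration function of a sum of independent random variables. Z. Wahrsch., 1968.

[8] E. Giné, R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. 2016.

[9] P. Gopalan, R. O'Donnell, Y. Wu, D. Zuckerman. Fooling functions of halfspaces under product distributions. CCC 2010.

[10] P. Indyk, D. Woodruff. Optimal approximations of the frequency moments of data streams. STOC 2005.

[11] C. Hobby, J. Rice. A moment problem in $L_1$ approximation. Proc. AMS, 1965.

[12] A. N. Kolmogorov. Two uniform limit theorems for sums of independent random variables. Theory Probab. Appl., 1956.

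[13] V. Koltchinskii, D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. Ann. Statist., 2002.

[14] A. Kratsios et al. Every feedforward neural network definable in an o-minimal structure has finite sample complexity. arXiv:2605.07097.

[15] Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis*. 2004.

[16] Y. Sieradzki, N. Hodos, G. Yehuda, A. Schuster. Coin-flipping neural networks. ICML 2022.

[17] A. Syed, A. Nambiar, J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.

[18] B. Tahmasebi, M. Weber. Dimension-free scaling laws for size generalization: an exponential separation. arXiv:2610.19279.

[19] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl., 1971.

[20] E. Wagstaff et al. Universal approximation of functions on sets. JMLR, 2022.

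[21] A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. JAMS, 1996.

[22] Y. Yang, Z. Li, Y. Wang. On the capacity of deep generative networks for approximating distributions. Neural Networks, 2022.

[23] M. Zaheer et al. Deep Sets. NeurIPS 2017.

## Appendix A: Proofs

We use the Borsuk–Ulam theorem and the following standard facts, in which $C\ge1$ is an absolute constant.

- **(F1)** $d_K$ is subadditive over independent summands.
- **(F2)** For a class of sets of VC dimension $e$ and $n$ i.i.d. samples, the expected largest gap between empirical and true probabilities is at most $C\sqrt{e/n}$. So is the Rademacher complexity [8, 19]. Halfspaces in $\mathbb R^e$ have VC dimension $e+1$.
- **(F3)** For independent real $\xi_i$ with independent copies $\xi_i'$, Esseen's inequality [7] gives
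$$\sup_bP\Big(\Big|\sum_i\xi_i-b\Big|\le1\Big)\le C\Big(\sum_i\mathbb E\min\{1,(\xi_i-\xi_i')^2\}\Big)^{-1/2}.$$
- **(F4)** Suppose a function class has Rademacher complexity at most $\mathcal R$ on $n$ examples. With probability $0.9$, every member with margin $\varepsilon$ on all examples has error at most $C(\mathcal R/\varepsilon+n^{-1/2})$ [13].
- **(F5)** A definable family of sets has finite VC dimension and a uniformly bounded number of connected components. If its members are nonempty, it has a definable choice function. The closure of the discontinuity set of a definable map on a cube is Lebesgue null [5].

### A.1 Proof of Theorem 1

Put $T=\lceil\log_2d\rceil$, $\Gamma=(4C/\eta)^2$ and $\delta=\eta/(600k^3\Gamma)$.

By (F2), some finitely supported law is within $\eta/(2d)$ of $\mu$ on all halfspaces. By (F1), it therefore suffices to treat finitely supported $\mu$ and obtain error $\eta/2$. Write $a=A(\omega)$, where $\omega$ is uniform on $[0,1]$ and $A$ takes values in the support of $\mu$. Let $a'$ be an independent copy of $a$.

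**Step 1: nested cores.** For $x\in\mathbb R^k$ and $K\subseteq[0,1]$, let $\ell_K(x)$ be the diameter of $\{\langle A(\omega),x\rangle:\omega\in K\}$. Define
$$\tau_t=2^{-t-1}/k,\qquad V_t=\{x:P(|\langle a-a',x\rangle|>1)\le\tau_t\}.$$
We claim that there are sets $K_1\subseteq\dots\subseteq K_T$, with $K_t$ of measure $1-2^{-t}$, such that
$$\ell_{K_t}(x)\le2k\qquad\text{for all }x\in V_t.\tag{1}$$

The set $V_t$ is closed and contains a neighborhood of $0$. For a positive integer $R$, choose $e_1,\dots,e_k\in V_t\cap\{\|x\|\le R\}$ with the largest absolute determinant. By Cramer's rule, every $x$ in this set is a combination of the $e_j$ with coefficients in $[-1,1]$.

A union bound and averaging over $a'$ give a point $a_0$ such that
$$K=\{\omega:|\langle A(\omega)-a_0,e_j\rangle|\le1\text{ for all }j\}$$
has measure at least $1-k\tau_t=1-2^{-t-1}$. Then $\ell_K(x)\le2k$ on $V_t\cap\{\|x\|\le R\}$.

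Only finitely many sets $K$ can arise. One of them, $K_t'$, therefore occurs for arbitrarily large $R$ and works on all of $V_t$. The sets $\bigcap_{s=t}^TK_s'$ are nested and have measure at least $1-2^{-t}$. Shrinking them in the order $t=1,2,\dots$, while keeping them nested, proves the claim.

**Step 2: the atoms.** Put $K_0=\emptyset$ and $K_{T+1}=[0,1]$. Let $\mu_t$ be the law of $a$ conditioned on the *layer* $K_t\setminus K_{t-1}$.

By (F2), there are $n=O(k/\delta^2)$ points in the support of $\mu_t$ whose empirical law $\hat\mu_t$ is within $\delta$ of $\mu_t$ on all halfspaces. Let $m_t$ and $\hat m_t$ be the means of $\mu_t$ and $\hat\mu_t$, and set
$$z_t=m_t+\tfrac{1-\delta}{\delta}(m_t-\hat m_t).$$
Let $\nu_t$ follow $\hat\mu_t$ with probability $1-\delta$ and equal $z_t$ otherwise. Then $\nu_t$ has mean exactly $m_t$ and is within $2\delta$ of $\mu_t$ on all halfspaces.

Let $\nu$ be the mixture of the $\nu_t$, weighted by the measures of the layers. It has $D=(T+1)(n+1)$ atoms, counted with repetition. Their probabilities do not depend on $\mu$, and they define $\pi$.

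Fix $x$ and put $\ell=\ell_{K_t}(x)$. Integrating the difference of distribution functions gives $|\langle m_t-\hat m_t,x\rangle|\le\delta\ell$, so $|\langle z_t-m_t,x\rangle|\le\ell$. The images of $\mu_t$ and $\nu_t$ under $\langle\cdot,x\rangle$ thus lie in a common interval of length $2\ell$. Their quantile coupling $(\xi,\zeta)$ has $\mathbb E|\xi-\zeta|\le4\delta\ell$, and hence
$$\mathbb E(\xi-\zeta)=0,\qquad\mathbb E(\xi-\zeta)^2\le8\delta\,\ell_{K_t}(x)^2.\tag{2}$$

**Step 3: the scale.** Fix $x_1,\dots,x_d$. Let $S$ and $S'$ be the weighted sums under $\mu$ and $\nu$, and put
$$\Phi(x)=\mathbb E\min\{1,\langle a-a',x\rangle^2\}.$$
Multiplying all $x_i$ by $\lambda>0$ leaves $d_K(S,S')$ unchanged, and $\sum_i\Phi(\lambda x_i)$ grows continuously from $0$. Since $\mu$ has finite support, we can rescale so that one of two cases holds:

- (A) $\sum_i\Phi(x_i)=\Gamma$.
- (B) $\sum_i\Phi(x_i)\le\Gamma$, and every nonzero value of every $|\langle a-a',x_i\rangle|$ exceeds $2k$.

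Let $t_i$ be the largest $t\in[T]$ with $x_i\in V_t$, or $0$ if there is none. The sets $V_t$ decrease, so $x_i\in V_t$ for all $1\le t\le t_i$. If $t_i<T$, then $\Phi(x_i)>\tau_{t_i+1}$. Therefore
$$\sum_i2^{-t_i}\le4k\Gamma+d2^{-T}\le5k\Gamma.$$

**Step 4: outer layers.** Let $S^\circ$ be the sum in which the $i$th weight follows $\nu_t$ on layers $t\le t_i$ and $\mu_t$ on the other layers. Those other layers have total measure $2^{-t_i}$. By (F1),
$$d_K(S^\circ,S')\le2\delta\sum_i2^{-t_i}\le10\delta k\Gamma.\tag{3}$$

**Step 5: inner layers.** Couple $S$ and $S^\circ$ independently for each $i$. Use the same layer $t$ in both, the coupling (2) if $t\le t_i$, and equal values otherwise. The differences are independent and centered, so
$$\mathbb E(S-S^\circ)^2\le8\delta\sum_i\sum_{t\le t_i}2^{-t}\ell_{K_t}(x_i)^2.\tag{4}$$
In case (B), (1) forces all these diameters to vanish. Then $S=S^\circ$, and (3) finishes the proof.

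In case (A), fix $i$ and put $Y=\min\{1,|\langle a-a',x_i\rangle|\}$. For $t\le t_i$, let $\lambda_t=\ell_{K_t}(x_i)/(2k)\le1$. If $0<\lambda<\lambda_t$, then $x_i/\lambda\notin V_t$ by (1), so $P(Y>\lambda)>\tau_t$.

The largest of any collection of the $\tau_t$ is at least half their sum. Hence
$$\Phi(x_i)=\int_0^12\lambda P(Y>\lambda)\,d\lambda\ \ge\ \frac12\sum_{t\le t_i}\tau_t\lambda_t^2=\frac1{16k^3}\sum_{t\le t_i}2^{-t}\ell_{K_t}(x_i)^2.$$
So (4) is at most $128\delta k^3\Gamma$. By Chebyshev's inequality and (F3),
$$d_K(S,S^\circ)\le P(|S-S^\circ|>1)+\sup_bP(|S-b|\le1)\le128\delta k^3\Gamma+\eta/4.$$
Adding (3) gives $d_K(S,S')\le\eta/2$. ∎

### A.2 Proof of Theorem 2

**(a)** Put $\eta=\varepsilon/8$. Let $R(x)$ be the probability that the given RSetC votes $+1$. We change the classifier four times, each time moving $R$ by at most $\eta$, uniformly in $x$.

*A finite mixture.* Given $(u,u_b)$, the weights are i.i.d. from some law $\mu$ and $b$ is constant. Draw many independent classifiers. By (F2) in dimension $dk+1$, the expected uniform distance between their vote frequency and $R$ is at most $\eta$. Conditioning on their values of $(u,u_b)$ and applying Jensen's inequality gives a finite mixture of pairs $(\mu,b)$ within $\eta$ of $R$.

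*Quantization.* By Theorem 1, we can replace each component by
$$R_{v,b}(x)=P_J\Big(\sum_{j=1}^D\Big\langle v_j,\sum_{i:J_i=j}x_i\Big\rangle\ge b\Big).\tag{5}$$

*Few components.* For fixed $x$ and $J$, the event in (5) is a halfspace in the variable $(v,b)\in\mathbb R^{kD+1}$. By (F2), some $M=O(kD/\eta^2)$ components $(v^h,b^h)$, equally weighted, match the mixture within $\eta$ on all halfspaces. The law of $J$ is the same for all components, so averaging over $J$ preserves this bound.

*The networks.* Cut the line into $M$ intervals of equal noise probability. Separately, cut it into $D$ intervals with probabilities $\pi_j$. Outside a set of arbitrarily small probability, each interval indicator equals a combination of four ReLUs. Call these combinations $\chi_h$ and $\psi_j$. Choose them so that, with probability at least $1-\eta$, they are exact at all of $u,u_1,\dots,u_d$.

Let $B$ bound the absolute values of all entries of the $v^h_j$. With scalars added coordinatewise, define
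$$f(u,u_i)=\sum_{h=1}^M\operatorname{ReLU}\Big(\sum_j(v^h_j+B)\psi_j(u_i)-2B(1-\chi_h(u))\Big)-B,$$
and $g(u,u_b)=\sum_hb^h\chi_h(u)$. When the indicators are exact, these networks output the selected $v^h_j$ and $b^h$. The hidden widths of $f$ are $4(M+D)$ and $kM$, so there are $\mathrm{poly}(k/\varepsilon)\log^2d$ parameters.

**(b)** Let $\mathcal F$ be the convex hull of the functions $2R_{v,b}-1$. Taking a convex hull does not change Rademacher complexity, and moving the expectation over $J$ outside the supremum can only increase it. For fixed $J$ we are left with halfspaces on the pooled examples in $\mathbb R^{kD}$. Thus $\mathcal F$ has complexity $O(\sqrt{kD/n})$ on $n$ examples.

By the first three steps of (a), some $F\in\mathcal F$ satisfies $yF\ge\varepsilon$ on the whole domain. The learner returns the sign of any member of $\mathcal F$ with this margin on the sample. By (F4), $n=O(kD\varepsilon^{-2}\alpha^{-2})$ suffices. ∎

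### A.3 Proof of Theorem 3

We first build classifiers that store a table and compare its entries with numbers supplied by the input.

**Lemma 5 (Table comparisons).** Fix an integer $q\ge100$. For large $d$ there are $Q=\Omega(\log d)$ and scalar set inputs
$$x_\gamma(r,z,\sigma),\qquad \gamma\in(0,\tfrac12],\quad r\in[Q],\quad z\in[0,1]^Q,\quad\sigma\in\{-1,1\}^Q,$$
definable in $(\gamma,z)$, with the following property. For every $\gamma$, table $w\in[0,1]^{Q\times Q}$ and row $h$, there is an RSetC that votes
$$\sigma_h\operatorname{sgn}(w_{hr}-z_h)$$
with probability at least $1-24/q$ on every $x_\gamma(r,z,\sigma)$ with $|w_{hr}-z_h|\ge\gamma$. The same holds for graphs and RGraphCs with $Q=\Omega(\log^2d)$.

*Proof.* Let $H$ be the largest even integer such that $L=4H+1$ satisfies $4q^{2L}\le d$. Then $H=\Theta(\log d)$. Put $\Lambda=(2d^2)^{1/\gamma}$.

**Blocks and levels.** The input has disjoint *blocks* of sizes $q^{2s}$, for $s\in[L]$. Each item uses its own noise to draw a *level* in $\{0,\dots,L\}$, with
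$$P(\text{level}\ge t)=q^{1-2t}\qquad(t\in[L]).$$

For $h,r\in[H]$, put $s_0=2(h+r)$. Let $G(h,r)$ be the event that:

- the largest level in block $s_0$ is $s_0$;
- the largest level in block $s_0+1$ is $s_0+1$;
- all levels in blocks $s<s_0$ are below $s_0$.

In block $s$, the expected number of levels at least $s$ is $q$, and the expected number above $s$ is at most $1/q$. The blocks $s<s_0$ contain at most $2q^{2s_0-2}$ items. So $G(h,r)$ fails with probability at most $2(e^{-q}+1/q)+2/q\le6/q$.

Assign to an item of block $s$ and level $t$ the exponent
$$E_{hr}(s,t)=L^{2h}t-\frac{L^{s-2r}}{L-1},\qquad\text{and put}\qquad E^*_{hr}=L^{2h}\Big(s_0-\frac1{L-1}\Big).$$
Then
$$\frac{E_{hr}(s,t)-E^*_{hr}}{L^{2h}}=t-s_0-\frac{L^{s-s_0}-1}{L-1}.\tag{6}$$
This vanishes at $(s_0,s_0)$ and $(s_0+1,s_0+1)$. On $G(h,r)$ both pairs occur, and every other pair that occurs is of one of three kinds:

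- $s\le s_0$ and $t<s_0$;
- $s=s_0+1$ and $t\le s_0$;
- $s\ge s_0+2$.

In each case (6) is at most $-1/2$. All these other exponents are therefore at most $E^*_{hr}-12$.

**Sets.** Take $Q=H$ and write $c_r(s)=\Lambda^{-L^{s-2r}/(L-1)}$. The input $x_\gamma(r,z,\sigma)$ is defined as follows. For each $h$, with $s=2(h+r)$, the items of block $s$ equal $\sigma_hc_r(s)$, and the items of block $s+1$ equal $-\sigma_h\Lambda^{z_h}c_r(s+1)$. All other items are zero.

The classifier for row $h$ has $b=0$. It gives an item of level $t$ the weight $\Lambda^{L^{2h}t}$, multiplied by $\Lambda^{w_{hr'}}$ if $t=2(h+r')$ for some $r'\in[H]$.

On $G(h,r)$, its weighted sum $S$ satisfies
$$\Lambda^{-E^*_{hr}}S=\sigma_h\big(N_0\Lambda^{w_{hr}}-N_1\Lambda^{z_h}\big)+e,\tag{7}$$
where $1\le N_0,N_1\le d^2$ and $|e|\le d^2\Lambda^{-10}<1$. If $|w_{hr}-z_h|\ge\gamma$, then $\Lambda^\gamma=2d^2$ shows that the bracket has absolute value at least $1$ and the sign of $w_{hr}-z_h$. The vote is as claimed.

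**Graphs.** Index rows and columns by
$$I=\{H/2+1,\dots,H\}\times\{1,\dots,H/2\},$$
so that $Q=H^2/4$. Use a left and a right copy of the blocks, now consisting of vertices.

For input column $r=(r_1,r_2)$ and each $h\in I$, put $(s,s')=2(h+r)$. Join left block $s$ completely to right block $s'$, with edge weight $\sigma_hc_{r_1}(s)c_{r_2}(s')$. Join left block $s+1$ completely to right block $s'$, with edge weight $-\sigma_h\Lambda^{z_h}c_{r_1}(s+1)c_{r_2}(s')$. There are no other edges.

The classifier for row $h=(h_1,h_2)$ has $b=0$ and draws a level $t_i$ for each vertex. It sets
$$a_{ij}=\Lambda^{L^{2h_1}t_i+L^{2h_2}t_j},$$
multiplied by $\Lambda^{w_{hr'}}$ if $(t_i,t_j)=2(h+r')$ for some $r'\in I$.

With probability at least $1-24/q$, the events $G(h_1,r_1)$ and $G(h_2,r_1)$ hold on the left, and $G(h_1,r_2)$ and $G(h_2,r_2)$ hold on the right. The terms $a_{ij}x_{ij}$ with $i$ on the left then have top exponent $E^*_{h_1r_1}+E^*_{h_2r_2}$. The terms with $i$ on the right have exponent at most $E^*_{h_1r_2}+E^*_{h_2r_1}$, which is smaller by
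$$2(L^{2h_1}-L^{2h_2})(r_1-r_2)\ge12.$$
So (7) holds with $E^*_{h_1r_1}+E^*_{h_2r_2}$ in place of $E^*_{hr}$, and we conclude as before. ∎

The next lemma is a form of Vitushkin's counting argument; see [15].

**Lemma 6 (A uniform cube of continuity).** Let $\theta_\gamma:[0,1]^N\to\mathbb R^p$ be a definable family of maps. There is $\rho>0$, independent of $\gamma$, such that each $\theta_\gamma$ is continuous on some closed cube of side $\rho$.

*Proof.* Let $Z_\gamma$ be the closure of the discontinuity set. It is null, so a grid of mesh $\rho$ can be shifted to have no vertex in $Z_\gamma$. By (F5), $Z_\gamma$ meets each axis-parallel affine subspace in a number of components that is bounded independently of $\gamma$ and of the subspace.

Suppose a closed grid cube meets $Z_\gamma$. Take a face of least dimension that meets $Z_\gamma$. This face has positive dimension and its relative boundary misses $Z_\gamma$. Its relative interior therefore contains a whole component of the intersection of $Z_\gamma$ with its affine hull.

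Only $O(\rho^{1-N})$ grid subspaces of positive dimension meet $[0,1]^N$, and each face belongs to at most $2^N$ cubes. Hence $O(\rho^{1-N})$ cubes meet $Z_\gamma$, uniformly in $\gamma$. At least $(1/\rho-2)^N$ cubes lie in $[0,1]^N$. For small $\rho$, one of them misses $Z_\gamma$. ∎

**The hard tasks.** Choose $\beta>0$ and $q$ with $(1-\beta)(1-24/q)>1/2+\varepsilon$. The task $y_{\gamma,w}$ gives the label $y\in\{-1,1\}$ to $x_\gamma(r,z,\sigma)$, and to its permutations, whenever
$$y\,\sigma_h(w_{hr}-z_h)\ge\gamma\quad\text{for at least }(1-\beta)Q\text{ rows }h.$$
All other inputs lie outside its domain.

Let the shared noise choose a uniform row $h$, and apply Lemma 5. The resulting classifier is invariant and has bias at least $\varepsilon$. So the labels are consistent, and the task belongs to $\mathcal S(d,1,\varepsilon)$ or $\mathcal G(d,\varepsilon)$, respectively.

**Proof of (a).** Suppose that a tame model with $p\le\beta Q^2$ parameters solves all these tasks with bias $\varepsilon'$.

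The sets $\{u:F(\theta,x,u)=1\}$ have finite VC dimension. By (F2), one finite list of noise values approximates all their probabilities within $\varepsilon'/2$. The majority over this list is a deterministic tame model with $p$ parameters that solves every task exactly.

The statement "$\theta$ solves $y_{\gamma,w}$" is now definable in $(\gamma,w,\theta)$. Definable choice gives solving parameters $\theta_\gamma(w)$. Let $\rho$ be given by Lemma 6.

Identify the rows with $1,\dots,Q$. Let $W$ be the space of tables in which every column is a polynomial in $h$ of degree at most $\beta Q$. Then $\dim W>\beta Q^2\ge p$.

Every nonzero table in $W$ has a column with at least $(1-\beta)Q$ nonzero entries. By compactness, there is $\kappa>0$ such that every table in $W$ of Euclidean norm $\rho/2$ has a column with at least $(1-\beta)Q$ entries of absolute value at least $\kappa$.

Fix $\gamma\le\min\{\kappa,1/2\}$. Let $w$ be the center of a cube of side $\rho$ on which $\theta_\gamma$ is continuous. By the Borsuk–Ulam theorem, some $v\in W$ of norm $\rho/2$ satisfies
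$$\theta_\gamma(w+v)=\theta_\gamma(w-v).$$
Take a column $r$ of $v$ as above, and set $z_h=w_{hr}$ and $\sigma_h=\operatorname{sgn}v_{hr}$. The input $x_\gamma(r,z,\sigma)$ has label $+1$ in $y_{\gamma,w+v}$ and label $-1$ in $y_{\gamma,w-v}$. One parameter vector cannot solve both tasks. Hence $p>\beta Q^2$.

**Proof of (b).** Take $\gamma=1/2$, $z_h=1/2$ and $\sigma_h=1$ for all $h$. Tables whose columns are constantly $0$ or constantly $1$ realize all labelings of the $Q$ inputs $x_\gamma(r,z,\sigma)$.

Choose the labeling and the examples uniformly at random. A learner with at most $Q/2$ examples has expected error at least $1/4$. The required guarantee would make its expected error at most $0.19$. ∎

*Remark.* The data model of [2] asks for conditionally i.i.d. items. The set construction also works if the classifier sees $d$ i.i.d. draws from the entries of $x_\gamma(r,z,\sigma)$, with the success probability taken over these draws as well. The expected counts in Lemma 5 and the resulting probability bounds are unchanged. In the lower bound, the draws become part of the model's noise.

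### A.4 Proof of Proposition 4

Write $d=2K+j$ with $j\in\{\lfloor d/200\rfloor,\lfloor d/200\rfloor+1\}$, and put $\gamma=(2K)^{-d}/2$. An input consists of $K$ copies of $t$, $K$ copies of $-t'$, and $j$ arbitrary items in $[-1,1]$. We require $t,t'\in[1/2,1]$ and $|t-t'|\ge\gamma$. The label is $\operatorname{sgn}(t-t')$.

**The RSetC.** Give each item weight $1$ with probability $1/K$, and weight $0$ otherwise. Let $b=\pm\gamma/2$ with equal probability. The two large groups contribute $tP-t'P'$, where $P$ and $P'$ are independent $\mathrm{Binomial}(K,1/K)$ variables.

Suppose $t>t'$; the other case is symmetric. If none of the $j$ arbitrary items is selected, the vote is correct when $P>P'$ or $P=P'\ge1$, and it is a fair coin when $P=P'=0$. Since $P(P=P'=1)\ge e^{-2}$, the success probability is at least
$$\tfrac12+\tfrac12e^{-2}-j/K>0.555.$$
In particular, the labels are consistent. Each generator is a single step, which two ReLUs reproduce outside an event of arbitrarily small probability.

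**Deep Sets.** Suppose $N\le d/1000$, so that $4N\le j$. Put $\psi(t)=\phi(t)-\phi(-t)$ on $[1/2,1]$, and call each vector $\psi(s)-\psi(s')$ a *chord*.

Choose chords $c_1,\dots,c_n$, with $n\le N$, that form a maximal-determinant basis of the span of all chords. Every chord then has coordinates in $[-1,1]$. Apply the pigeonhole principle to $\psi(t)-\psi(1)$ at $(2K)^d+1$ equally spaced points, using coordinate cubes of side $1/K$. This gives $t,t'$ with $|t-t'|\ge\gamma$ such that, after changing the signs of some $c_i$,
$$K(\psi(t)-\psi(t'))=\sum_i\lambda_ic_i,\qquad\lambda_i\in[0,1].\tag{8}$$

Let $Z$ be the compact set of sums of $2N$ chords. It contains $0$. We claim that if $z\in Z$ and $e$ is the sum of a subset of the $c_i$, then $(z+e)/2\in Z$.

Concatenate $3N$ translated arcs of $\psi$, some possibly constant, into a continuous path $\Psi:[0,1]\to\mathbb R^N$ with total increment $z+e$. Following Hobby and Rice [11], apply Borsuk–Ulam to the continuous odd map
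$$\xi\in S^N\ \longmapsto\ \sum_{i=1}^{N+1}\operatorname{sgn}(\xi_i)\big(\Psi(\xi_1^2+\dots+\xi_i^2)-\Psi(\xi_1^2+\dots+\xi_{i-1}^2)\big).$$
A zero of this map makes $N$ cuts in the path and divides the pieces into two groups, each with total increment $(z+e)/2$. After also cutting at the junctions of the arcs, there are at most $4N$ pieces, and the increment of each is a chord. One group has at most $2N$ pieces, which proves the claim.

Iterating the claim from $z=0$ places $\sum_i\lambda_ic_i$ in $Z$ for all dyadic $\lambda_i\in[0,1)$. Since $Z$ is closed, it contains the vector in (8). So there are $s_l,s_l'\in[1/2,1]$ with
$$K(\psi(t)-\psi(t'))=\sum_{l=1}^{2N}\big(\psi(s_l)-\psi(s_l')\big).$$
Rearranging gives
$$K\phi(t)+K\phi(-t')+\sum_l\big(\phi(s_l')+\phi(-s_l)\big)=K\phi(t')+K\phi(-t)+\sum_l\big(\phi(s_l)+\phi(-s_l')\big).$$
After padding with $j-4N$ zero items, the two sides are the latent vectors of two inputs with opposite labels. No function $\rho$ classifies both correctly. ∎
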